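# The Sample Complexity of Zero-Shot Context Generalization with Context Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can often report how its dynamics depend on context parameters. Chapman, Karhadkar and Montúfar (2025) used such derivatives to generalize from one training context, and asked how the sample complexity of this approach compares with domain randomization. We answer this question for smooth stochastic contextual MDPs of low rank, allowing general function approximation and noisy derivatives and making no coverage assumption. For a convex context set in a Hilbert space, the number of episodes needed for $\epsilon$-optimal zero-shot generalization is governed by
$$\epsilon^{-2}\sup_{r\ge\sqrt{\epsilon/H}}\min(1,Hr^2)\,\mathrm{Cov}(r),$$
where $H$ is the horizon and $\mathrm{Cov}$ is the covering number of the set. Our upper and lower bounds agree up to a constant rescaling of $\epsilon$, logarithms, and a polynomial in the complexity of a single MDP. With $d$ context parameters, the optimal rate is $\epsilon^{-\max(2,1+d/2)}$ with derivatives and $\epsilon^{-2-d/2}$ without them. For $d\ge2$, derivatives therefore remove exactly two dimensions, and higher derivatives remove no more. On a ball of radius of order $\sqrt{\epsilon/H}$, one training context suffices in any dimension.

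## 1 Introduction

Reinforcement learning agents are often deployed under physical or task parameters, called the context, that they did not meet in training. The usual remedy is domain randomization, in which training episodes are spread over many contexts (Tobin et al., 2017). Its cost grows quickly with the number of parameters.

Chapman et al. (2025) proposed using derivatives instead. Their context-enhanced Bellman equation (CEBE) linearizes the dynamics about a training context, and context sample enhancement (CSE) turns this into data augmentation. For Lipschitz policies and a sufficiently small discount factor, they proved that the error in the $Q$-function is quadratic in the change of context. They suggested that derivatives might ease the curse of dimensionality in domain randomization, and left the comparison of sample complexities open.

An approximation bound does not settle that comparison, because it treats the linearized model as known at every state. A learner sees derivatives only along its own trajectories. States that matter in a test context may be rare or unreachable in training, and the policies needed to explore change with the context. It is also unclear whether linearizing about each training context is the best use of the derivatives.

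### 1.1 Our Contributions

We determine how the cost of generalization depends on the context set when derivatives are observed.

1. We show that a weighted covering number characterizes the number of episodes (Theorems 1 and 3). The upper bound allows infinite state spaces, unknown features and noisy derivatives. It needs no coverage assumption, no regularity of policies and no restriction on the discount factor.
2. We prove that smoothness and nonnegativity of the transition kernel already transfer coverage between contexts (Theorem 2).
3. We quantify the advantage over domain randomization. On a cube of dimension $d\ge2$ it is a factor $1/\epsilon$, which no further local information about the observed transitions improves (Corollary 4). On a small ball, derivatives remove the dependence on dimension altogether (Corollary 5).
4. We show that linearizing about each point of a covering grid gives no gain in the exponent. The optimal rate comes from integrating derivatives along paths between training contexts.

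Section 2 defines the model, and Section 3 states the main results. The algorithm appears in Section 4, and Section 5 works out two context sets. Proofs are in Appendix A.

### 1.2 Related Works

Modi et al. (2018) give PAC bounds for Lipschitz contextual MDPs in terms of a covering number at a single scale. Cho et al. (2026) count the source tasks needed for zero-shot transfer. Deng et al. (2024) and Levy et al. (2026) treat linear and general classes of context-dependent dynamics. These learners observe no derivatives of the dynamics, so on smooth classes they are subject to the $\epsilon^{-2-d/2}$ lower bound below.

For regression, Hall and Yatchew (2007) showed that derivative data lower the effective dimension; see also Dai (2022). Exploration does not arise there. Simulator scores are used for gradient estimation by Glynn (1990) and for inference by Brehmer et al. (2020).

Our estimator combines path sampling (Gelman and Meng, 1998), multilevel parametric integration (Heinrich and Sindambiwe, 1999) and Scheffé tests (Devroye and Lugosi, 2001). The use of nonnegativity follows the inequality of Glaeser (1963). Within one context we explore with a policy cover, in the manner of Jin et al. (2020), Agarwal et al. (2020) and Mhammedi et al. (2023). That step also uses a $\rho$-type estimator (Baraud et al., 2017) and a Hellinger change of measure (Foster et al., 2021). We prove the version we need and do not claim it as a contribution.

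## 2 Contextual Markov Decision Processes

We consider an episodic contextual MDP (CMDP) with horizon $H$, a standard Borel state space $\mathcal S$, $A\ge2$ actions and a fixed initial state. Write $x=(h,s,a)$ for a step, state and action, and $T^c(x)$ for the law of the next state in context $c$. Signed measures carry the total variation norm, so two probability measures are at distance at most 2.

Policies may be randomized and history dependent. Let $P_c^\pi$ be the law of the trajectory in context $c$, and let $P_q^\pi$ be its law under a kernel $q$. The return $R^c$ is any $[0,1]$-valued function of the trajectory, such as a normalized discounted sum. It is supplied at test time and may depend arbitrarily on $c$. Put $J(\pi,c)=\mathbb E_c^\pi R^c$.

A learner runs at most $N$ episodes, choosing a context in $\mathcal C$ and a policy adaptively for each. It is then given a test context $c$ and must output a policy $\hat\pi$ without further interaction. It **$(\epsilon,\delta)$-generalizes** if, for every admissible CMDP and every $c\in\mathcal C$,
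$$\Pr\Big[J(\hat\pi,c)\ge\sup_\pi J(\pi,c)-\epsilon\Big]\ge1-\delta .$$
Every form of domain randomization, adaptive or not, is a learner that observes no derivatives.

**Structural Assumptions.** The *score* of a transition is the derivative of the kernel relative to the kernel itself:
$$\ell^c(x,s')[v]=\frac{d(\partial_cT^c(x)v)}{dT^c(x)}(s').$$
Lemma 6 shows that it exists under the first two assumptions below.

1. $\mathcal C$ is a nonempty convex subset of a Banach space. The kernel $T^c$ is defined on an open set containing the closed unit ball about each point of $\mathcal C$.
2. For every $x$, the map $c\mapsto T^c(x)$ is differentiable with a 1-Lipschitz derivative.
3. With each transition, the learner observes a linear functional $\tilde\ell$, drawn independently from a law determined by $(c,x,s')$. For every $v$, the variable $\tilde\ell[v]$ has mean $\ell[v]$ and variance at most $\|v\|^2+\ell[v]^2$.
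4. For each $c\in\mathcal C$ and each $h$, the laws of $s_h$ under all policies span a space of dimension at most $p$.
5. Every $T^c$ with $c\in\mathcal C$ belongs to a known class of kernels. This class has an $\eta$-net of size $\mathcal N(\eta)$ in the metric $\sup_x\|q(x)-q'(x)\|$.

The unit constants attached to the context norm can be arranged by rescaling it. Assumption 4 holds for tabular, linear, block and low-rank MDPs, and the features may change with the context. The class in Assumption 5 describes one MDP and says nothing about the dependence on $c$. For $S$ states we may take $p=S$ and $\log\mathcal N(\eta)=O(HS^2A\log(2S/\eta))$.

Chapman et al. assume that the learner observes $\partial_cT^c(s'\mid x)$ rather than the score. For finite state spaces, this observation simulates Assumption 3 at an expected cost of a factor $1+HS^2A$ in episodes (Lemma 11).

## 3 Minimax Theory of CMDPs

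### 3.1 The Weighted Covering Number

Let $\mathrm{Cov}(r)$ be the least number of closed balls of radius $r$, centered in $\mathcal C$, that cover $\mathcal C$. Define
$$W(\epsilon)=\sup_{r\ge\sqrt{\epsilon/H}}\ \min(1,Hr^2)\,\mathrm{Cov}(r).$$
The weight $Hr^2$ is the benefit of derivatives. It discounts the fine scales, where the covering number is largest.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1–5 hold, $\epsilon,\delta\in(0,1/2]$, and $W(\epsilon/64)<\infty$. For a sufficiently large absolute constant $C_0$, put*
$$D=C_0HpA\log(HpA/\epsilon),\qquad \Lambda=\log\big(\mathcal N(\epsilon/D^{13})/\delta\big).$$
*Algorithm 1 runs at most*
$$D^{O(1)}\,\Lambda\,\frac{W(\epsilon/64)}{\epsilon^2}$$
*episodes, in at most $D^{O(1)}W(\epsilon/64)/\epsilon$ distinct contexts, where the exponents are absolute constants. For each $c\in\mathcal C$, with probability at least $1-\delta$, it returns a kernel $\hat q_c$ with*
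$$\sup_\pi\|P_c^\pi-P_{\hat q_c}^\pi\|\le\epsilon. \tag{1}$$
*In particular, planning in $\hat q_c$ gives a learner that $(\epsilon,\delta)$-generalizes.*

*Proof sketch.* Arrange nets of $\mathcal C$ in a forest whose edges at level $k$ have length about $r_k$, and put $\rho_k=Hr_k^2$. For a fixed policy, the change in an expectation along an edge is an integral of scores. It can be estimated to accuracy $\epsilon$ with about $\rho_k/\epsilon^2$ episodes. Summing over edges gives $W/\epsilon^2$.

The difficulty is that new exploration policies appear at every level, and we cannot afford to evaluate each one from the root. Theorem 2 shows that the policies found at level $k$ still cover all events of probability much larger than $\rho_k$ in descendant contexts. So level $k$ is needed only for events of probability about $\rho_k$. These have small variance and can be estimated directly, again with $\rho_k/\epsilon^2$ episodes. ∎

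To obtain (1) for all $c$ simultaneously, with $2\epsilon$ in place of $\epsilon$, replace $\delta$ by $\delta/\mathrm{Cov}(\epsilon/2H)$ and use the model at the nearest net point. This works because $\|P_c^\pi-P_{c'}^\pi\|\le2H\|c-c'\|$ by Lemma 6. Since (1) covers history-dependent policies, the same models can be used to plan when the test context is hidden and drawn from a prior.

**Theorem 2 (Smoothness transfers coverage).** *Suppose Assumptions 1 and 2 hold. Let $0<\rho\le1/4$, and let $c,c'\in\mathcal C$ satisfy $H\|c-c'\|^2\le\rho$. For every policy $\pi$ and every $[0,1]$-valued function $F$ of the trajectory,*
$$\mathbb E_{c'}^\pi F\le6H\log(H/\rho)\,\mathbb E_c^\pi F+2\rho .$$

The additive term is quadratic in the change of context and linear in the horizon. No bound on likelihood ratios or on the Fisher information is assumed. We prove Theorem 2 in Appendix A.2 and Theorem 1 in Appendices A.3 and A.4.

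### 3.2 Lower Bounds

Three states suffice to match Theorem 1 and to separate it from the alternatives.

**Theorem 3 (Lower bounds).** *Let $\mathcal C$ be a convex subset of a Hilbert space. Let $0<\epsilon\le10^{-4}$, $\epsilon'=10^4\epsilon$ and $M=\mathrm{Cov}(\sqrt{\epsilon'/H})$. Suppose a learner $(\epsilon,1/4)$-generalizes on all CMDPs with three states and two actions that satisfy Assumptions 1 and 2. The following hold with absolute implied constants.*

*(a) If it observes exact scores, then $N\gtrsim W(\epsilon')/\epsilon^2$.*

*(b) If each transition $(x,s')$ in context $c$ reveals the entire germ at $c$ of $c'\mapsto T^{c'}(s'\mid x)$, then $N\gtrsim M/\epsilon$. Moreover, the learner needs at least $M/2$ distinct contexts in the worst case.*

*(c) If it observes only trajectories, then $N\gtrsim M/\epsilon^2$.*

*(d) If it observes exact scores and first derivatives, but trains only on a fixed $\sigma$-separated set of contexts, then*
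$$N\gtrsim\epsilon^{-2}\,\mathrm{Cov}\Big(10^4\Big(\sigma+\frac{\epsilon}{H\sigma}\Big)\Big).$$

The germ in (b) determines the transition probability and all its derivatives. Part (d) with $\sigma\asymp\sqrt{\epsilon/H}$ applies to any method that covers $\mathcal C$ by a grid at that scale and solves the CEBE about each grid point. The proof is in Appendix A.5.

## 4 Multilevel Context Enhancement

**Parameters.** Set
$$\tau=\epsilon/D^7,\qquad \eta=\tau/D^6,\qquad \rho_k=4^{-k-2},\qquad r_k=\sqrt{\rho_k/H},\qquad \lambda_k=\tau/\rho_k .$$
Let $L$ be the least $k$ with $\rho_k\le\epsilon/16$, so that $\rho_L>\epsilon/64$. Let $K>L$ be the least $k$ with $\lambda_k\ge2$. Fix an $\eta$-net $\mathcal Q$ of the model class, of size $\mathcal N(\eta)$.

For $0\le k\le L$, the nodes at level $k$ form a minimal $r_k$-net of $\mathcal C$. Each node at level $k\ge1$ has a parent at level $k-1$ within distance $r_{k-1}$. A test context $c$ is assigned a leaf $u_L$ within distance $r_L$, with ancestors $u_{L-1},\dots,u_0$. Put $u_k=u_L$ for $k>L$. Then $\|u_k-u_L\|\le2r_k$, so
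$$H\|u_k-u_L\|^2\le4\rho_k\le1/4. \tag{2}$$

**Probes.** A *probe* of a list of policies $\Pi$ draws $\pi\in\Pi$ and $h\in\{1,\dots,H\}$ uniformly. It follows $\pi$ until step $h$ and then takes a uniform action. It records $(x,s')=(x_h,s_{h+1})$ and the observed scores $\tilde\ell_1,\dots,\tilde\ell_h$.

Let $\nu_c^\Pi$ be the law of $x$, written $\nu_c^\pi$ for a single policy. Each node $u$ receives a list $\Pi_u$ from the exploration procedure of Appendix A.3. We abbreviate $\nu^k=\nu^{\Pi_{u_k}}$.

**Telescoping.** At the leaf we use the linearized kernel of the CEBE, without projection:
$$T_{\rm CE}=T^{u_L}+\partial_cT^{u_L}(c-u_L).$$
For bounded $g$, we want to estimate $\Phi_k(g)=\iint g(x,s')\,T_{\rm CE}(ds'\mid x)\,\nu^k_{u_L}(dx)$. Put $v_j=u_j-u_{j-1}$. Taking expectations over probes of $\Pi_{u_k}$ in the indicated contexts, we have
$$\Phi_k(g)=\mathbb E_{u_k}[g]+\sum_{j=k+1}^L\int_0^1\mathbb E_{u_{j-1}+tv_j}\Big[g\sum_{i\le h}\tilde\ell_i[v_j]\Big]dt+\mathbb E_{u_L}\big[g\,\tilde\ell_h[c-u_L]\big]. \tag{3}$$
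A *batch* at level $j$ consists of $\lceil D\Lambda\rceil$ blocks of $\lceil D^5\rho_j/\tau^2\rceil$ independent probes. We estimate each term of (3) by the median of the block means of one batch, and call the sum $Z_k(g)$.

**Tests.** Put $\beta=\eta+r_L^2/2$. For $q,q'\in\mathcal Q$ and $0\le k<K$, let $\psi(x,\cdot)\in\{\pm1\}$ be the sign of the measure $q'(x)-q(x)$. Define
$$G_{q,q',k}=\{x:\|q(x)-q'(x)\|>2\beta+\lambda_k\},$$
$$g_{q,q',k}(x,s')=\mathbf 1_{G_{q,q',k}}(x)\Big(\psi(x,s')-\int\psi(x,\cdot)\,dq(x)-\beta-\frac{\lambda_k}2\Big).$$
Note that $|g_{q,q',k}|\le3\cdot\mathbf 1_{G_{q,q',k}}$. Coarse levels test for small errors on likely sets, and fine levels test for large errors on unlikely sets.

> **Algorithm 1: Multilevel context enhancement**
>
> *Training.* For $j=0,\dots,L$ and each node $u$ at level $j$:
>
> 1. Compute $\Pi_u$ by exploring in context $u$.
> 2. Collect a level-$j$ batch of probes of $\Pi_u$ in context $u$.
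> 3. For each strict ancestor $u'$, collect a level-$j$ batch of probes of $\Pi_{u'}$ along the segment from the parent of $u$ to $u$. To do so, cut the segment into $n_j=\lceil D^3\rho_j/\tau\rceil$ equal pieces, and run each probe at the start of a uniformly random piece.
> 4. If $j=L$, collect a level-$L$ batch of probes of $\Pi_{u'}$ in context $u$, for $u'=u$ and for each ancestor $u'$.
>
> *Testing.* Given $c$, return any $q\in\mathcal Q$ such that $Z_k(g_{q,q',k})\le\tau/4$ for all $q'\in\mathcal Q$ and all $k<K$. If there is none, return an arbitrary kernel.

## 5 Examples

### 5.1 A Cube of Contexts

For the Euclidean cube $\mathcal C=[0,1]^d$ we have $W(\epsilon)\asymp_dH^{d/2}\max(1,\epsilon^{1-d/2})$.

**Corollary 4.** *Fix $d$, $H$, $A\ge2$ and a number of states $S\ge3$. As $\epsilon\to0$, the number of episodes needed to $(\epsilon,1/4)$-generalize over $[0,1]^d$ is as follows, where tildes hide powers of $\log(1/\epsilon)$.*

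| Information with each transition | Episodes |
|---|---|
| None | $\tilde\Theta(\epsilon^{-2-d/2})$ |
| First derivatives, training on a grid of spacing $\asymp\sqrt\epsilon$ | $\Omega(\epsilon^{-2-d/2})$ |
| Noisy or exact scores, or $\partial_cT^c(s'\mid x)$ | $\tilde\Theta(\epsilon^{-\max(2,1+d/2)})$ |
| The entire germ, for $d\ge2$ | $\tilde\Theta(\epsilon^{-1-d/2})$ |

*For $d\ge2$, Algorithm 1 also uses the optimal number $\tilde\Theta(\epsilon^{-d/2})$ of distinct contexts.*

With one or two context parameters, derivatives let the learner solve the whole family at the rate of a single MDP. With more parameters, the exponent still grows linearly in $d$.

### 5.2 A Single Training Context

**Corollary 5.** *Let $\mathcal C$ be the closed ball of radius $\frac18\sqrt{\epsilon/H}$ about $c_0$ in any Banach space. Under Assumptions 1–5, $D^{O(1)}\Lambda/\epsilon^2$ episodes, all in context $c_0$, suffice to $(\epsilon,\delta)$-generalize.*

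*In Euclidean $\mathbb R^d$, with $\epsilon\le10^{-4}$ and $\delta=1/4$, a learner without derivatives needs at least $d/(320\epsilon^2)$ episodes on this ball, even with three states. If the radius is increased to $300\sqrt{\epsilon/H}$, one training context is insufficient even with germs.*

Both corollaries are proved in Appendix A.6.

## 6 Conclusion

A weighted covering number determines what context derivatives are worth. Within distance of order $\sqrt{\epsilon/H}$ of a training context, they replace domain randomization at a cost independent of the dimension. Over a fixed region of dimension at least two they remove exactly two dimensions, and this gain is lost if training is confined to a covering grid.

The results have several limitations. Smoothness in total variation excludes deterministic dynamics whose next state moves with the context, which is the setting of CSE itself. The action set is finite, and the learner must be able to choose its training contexts. Algorithm 1 searches over a net of models and is not computationally efficient in general. The polynomial in $D$ is large, and we have not determined the optimal dependence on $H$, $p$ and $A$ outside $W$.

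## A Theory

### A.1 Preliminaries

We write $\mu(f)=\int f\,d\mu$ and take jointly measurable versions of all densities. By increasing $C_0$, we may assume
$$D\ge C\,HpA\log(D/\epsilon) \tag{4}$$
for any prescribed absolute constant $C$. In particular, $D$ exceeds any fixed multiple of $L+2$ and of $K$.

**Lemma 6 (Nonnegativity controls the score).** *Let $c\in\mathcal C$ and $\|v\|\le1$, and put $T=T^c(x)$ and $\dot T=\partial_cT^c(x)v$. Then $\dot T\ll T$. Under $T$, the density $\ell=d\dot T/dT$ has mean zero. For $u\ge1$ and $U\ge2$,*
$$\mathbb E(\pm\ell-u)_+\le\frac1{2u},\qquad \Pr(|\ell|>U)\le\frac4{U^2},\qquad \mathbb E\min(\ell^2,U^2)\le8\log U-1 .$$
*In particular, $\|\dot T\|=\mathbb E|\ell|\le2$.*

*Proof.* For $|t|\le1$, Taylor's theorem gives $\|T^{c+tv}(x)-T-t\dot T\|\le t^2/2$. Since $T^{c+tv}(x)\ge0$,
$$\|(T+t\dot T)^-\|\le t^2/2 .$$
If $T(B)=0$, this gives $t\dot T(B)\ge-t^2/2$ for both signs of $t$, so $\dot T(B)=0$. The total mass is constant in $c$, so $\mathbb E\ell=0$.

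Taking $t=\mp1/u$ gives the first inequality. The second follows from Markov's inequality applied to $(|\ell|-U/2)_+$. Finally,
$$\mathbb E\min(\ell^2,U^2)\le4+\int_2^U2y\cdot\frac4{y^2}\,dy\le8\log U-1.\qquad∎$$

**Lemma 7 (Median of means).** *Let $Y=Y_1+Y_2$. With probability at least $1-e^{-B/8}$, the median of $B$ independent means of $n$ copies of $Y$ is within*
$$4\sqrt{\mathbb EY_1^2/n}+8\,\mathbb E|Y_2|$$
*of $\mathbb EY$.*

*Proof.* One mean has expected absolute error at most $\sqrt{\mathbb EY_1^2/n}+2\mathbb E|Y_2|$. By Markov's inequality, it violates the stated bound with probability at most $1/4$. Apply Hoeffding's inequality to the number of violations. ∎

### A.2 Proof of Theorem 2

Put $r=\sqrt{\rho/H}\le1/2$ and $z(x,s')=\ell^c(x,s')[c'-c]$. Let $w=1+\max(-1,\min(1,z))$. Apply Lemma 6 with $v=(c'-c)/r$ and $u=U=1/r$. Under $T^c(x)$, it gives
$$\mathbb E(\pm z-1)_+\le r^2/2,\qquad |\mathbb Ew-1|\le r^2/2,\qquad \mathbb Ew^2\le1+8r^2\log(1/r).$$

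Since $\|T^{c'}(x)-(1+z)T^c(x)\|\le r^2/2$, the positive part of $T^{c'}(x)-wT^c(x)$ has mass at most $r^2$. Hence the kernel $T^{c'}\wedge wT^c$ has mass at least $1-r^2$ at every $x$. Together with $\pi$, it generates a trajectory measure of mass at least $1-\rho$. This measure is dominated both by $P_{c'}^\pi$ and by $VP_c^\pi$, where $V=\prod_hw(x_h,s_{h+1})$. Therefore
$$\mathbb E_{c'}^\pi F\le\rho+\mathbb E_c^\pi[FV].$$

Iterated conditioning gives $\mathbb E_c^\pi V\ge1-\rho/2$ and $\mathbb E_c^\pi V^2\le e^y$, where $y=4\rho\log(H/\rho)$. Since $\rho\le1/4$, we have $e^y=H^{4\rho}\rho^{-4\rho}\le4H$. Thus
$$\mathbb E_c^\pi(V-1)^2\le e^y-1+\rho\le ye^y+\rho\le17H\rho\log(H/\rho).$$
For $\alpha>0$ and $F\in[0,1]$, we have $FV\le(1+\alpha)F+(V-1)^2/(4\alpha)$. Taking $\alpha=5H\log(H/\rho)$ proves the theorem. ∎

For $f$ with values in $[0,1]$,
$$\nu_c^\pi(f)=\mathbb E_c^\pi\Big[\frac1{HA}\sum_{h,a}f(h,s_h,a)\Big].$$
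So Theorem 2 applies to $\nu^\pi$, and by averaging it applies to $\nu^\Pi$. With (2) and (4), for every list $\Pi$ and every $k<K$, it yields
$$\nu^\Pi_{u_L}(f)\le D\nu^\Pi_{u_k}(f)+8\rho_k,\qquad \nu^\Pi_{u_k}(f)\le D\nu^\Pi_{u_L}(f)+8\rho_k. \tag{5}$$
We also record that, for every $f\ge0$,
$$\mathbb E_c^\pi\sum_hf(x_h)\le HA\,\nu_c^\pi(f). \tag{6}$$

### A.3 Exploration in One Context

**Lemma 8.** *For each $u\in\mathcal C$, there is a procedure that uses at most $D^8\Lambda/\tau$ episodes in context $u$, and no derivatives, with the following guarantee. With probability at least $1-\delta/(2D)$, it returns a list $\Pi$ such that*
$$\nu_u^\pi(f)\le D\nu_u^\Pi(f)+\tau\qquad\text{for all }\pi\text{ and all }f\text{ with values in }[0,1]. \tag{7}$$

*Proof.* We drop $u$ from the notation. Put $\zeta=\tau/D^4=D^2\eta$, $\kappa=H^2A$ and $m=\lfloor D/16\rfloor$.

*The procedure.* Start with a list $\Pi$ containing one arbitrary policy. In each round, collect $n=\lceil D^3\Lambda/\zeta\rceil$ fresh probes of $\Pi$ and fit a model $\hat q\in\mathcal Q$ as described below. Let $\mu=\sum_{\pi\in\Pi}\nu^\pi$, and let $\hat\nu^\pi$ and $\hat\mu$ be the corresponding measures under $\hat q$. If some $\pi$ and some $f$ with values in $[0,1]$ satisfy
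$$\hat\nu^\pi(f)>4\hat\mu(f)+12\kappa\zeta, \tag{8}$$
append $\pi$ to $\Pi$ and continue. Otherwise stop. Also stop if $|\Pi|=m$. At most $mn\le D^8\Lambda/\tau$ episodes are used.

*Fitting.* For $q,q'\in\mathcal Q$, let $\phi_{q,q'}=d(q-q')/d(q+q')$, with versions chosen antisymmetric in $(q,q')$ and bounded by 1. Let $\bar\phi_{q,q'}$ be its sample mean. Choose $\hat q$ to minimize $\max_{q'}\bar\phi_{q',q}$ over $q$.

Put $\Delta_{q,q'}=\iint\phi_{q,q'}^2\,d(q+q')\,d\nu^\Pi$. Since $\int\phi_{q,q'}\,d(q+q')=0$, we have $\iint\phi_{q,q'}\,dq\,d\nu^\Pi=\Delta_{q,q'}/2$. Let $q^*\in\mathcal Q$ be within $\eta$ of $T$. Under the true law of a probe, $\phi_{q^*,q'}$ then has mean at least $\Delta_{q^*,q'}/2-\eta$ and second moment at most $\Delta_{q^*,q'}+\eta$.

Let $t=\log(2D^2|\mathcal Q|/\delta)\le D\Lambda$. By Bernstein's inequality, with probability at least $1-\delta/(2D^2)$, every $q'$ satisfies
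$$\bar\phi_{q^*,q'}\ge\Delta_{q^*,q'}/4-2\eta-4t/n\ge\Delta_{q^*,q'}/4-6\eta .$$
Assume this holds in every round. The objective at $q^*$ is then at most $6\eta$. Hence $\bar\phi_{q^*,\hat q}\le6\eta$, and so $\Delta_{q^*,\hat q}\le48\eta$.

Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that
$$\mathrm{Hel}^2(P,Q)\le\int\frac{(dP-dQ)^2}{dP+dQ}\le\|P-Q\|.$$
The function $e(x)=\mathrm{Hel}^2(T(x),\hat q(x))\in[0,2]$ therefore satisfies
$$\mu(e)\le m(2\eta+96\eta)\le\zeta. \tag{9}$$

*Change of measure.* Consider the hybrid trajectory laws that use $T$ for the first $h$ steps and $\hat q$ afterwards. Consecutive hybrids have squared Hellinger distance $\mathbb E^\pi e(x_h)$. The triangle inequality, Cauchy–Schwarz and (6), together with the same argument with the models exchanged, give
$$\mathrm{Hel}^2(P^\pi,P^\pi_{\hat q})\le\kappa\min\{\nu^\pi(e),\hat\nu^\pi(e)\}.$$
For $F\in[0,1]$, the triangle inequality in $L^2$ gives $\sqrt{P(F)}\le\sqrt{Q(F)}+\mathrm{Hel}(P,Q)$. Hence
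$$\nu^\pi(f)\le2\hat\nu^\pi(f)+2\kappa\min\{\nu^\pi(e),\hat\nu^\pi(e)\}, \tag{10}$$
and the same holds with $\nu^\pi$ and $\hat\nu^\pi$ exchanged. Summing over $\Pi$ and using (9),
$$\mu(f)\le2\hat\mu(f)+2\kappa\zeta,\qquad \hat\mu(f)\le2\mu(f)+2\kappa\zeta. \tag{11}$$

*Termination.* Every appended policy satisfies $\|(\nu^\pi-\mu)^+\|>\zeta$. Otherwise we would have $\nu^\pi(e)\le3\zeta$ and $\nu^\pi(f)\le2\hat\mu(f)+3\kappa\zeta$. The exchanged form of (10) would then contradict (8).

The measures $\nu^\pi$ span a space of dimension $d_0\le Hp$. By John's theorem, it carries a Euclidean norm with $\|y\|\le|y|\le\sqrt{d_0}\|y\|$. Let $y_1,\dots,y_j$ be the measures of the policies in $\Pi$, and put $\Gamma_j=\zeta^2I+\sum_{i\le j}y_iy_i^\top$.

If $y^\top\Gamma_j^{-1}y\le1$, then $y=\sum_i\alpha_iy_i+\zeta w$ with $\sum_i\alpha_i^2+|w|^2\le1$. Since each $y_i$ is nonnegative, this implies $\|(y-\mu)^+\|\le\zeta$. So each appended policy has $y^\top\Gamma_j^{-1}y>1$ and at least doubles $\det\Gamma_j$. Bounding the determinant by the trace gives
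$$2^{j-1}\le(1+j/\zeta^2)^{Hp}.$$
By (4), this fails for $j=m$. The procedure therefore stops because (8) has no solution.

*Coverage.* At that point, (11) gives $\hat\nu^\pi(f)\le8\mu(f)+20\kappa\zeta$ for all $\pi$ and $f$. Taking $f=e/2$ gives $\hat\nu^\pi(e)\le48\kappa\zeta$. By (10),
$$\nu^\pi(f)\le16\mu(f)+136\kappa^2\zeta\le D\nu^\Pi(f)+\tau.\qquad∎$$

### A.4 Proof of Theorem 1

Fix a test context $c$.

**Lemma 9.** *Condition on the lists $\Pi_u$. With probability at least $1-\delta/2$, every test $g=g_{q,q',k}$, with $G=G_{q,q',k}$, satisfies*
$$|Z_k(g)-\Phi_k(g)|\le\tfrac14\big(\tau+\lambda_k\nu^k_{u_L}(G)\big). \tag{12}$$

*Proof.* We first justify (3). Let $c_t=u_{j-1}+tv_j$, which lies in $\mathcal C$ by convexity. Note that $\|v_j\|^2\le4\rho_j/H$.

The expectation $\mathbb E_{c_t}[g]$ is an average of multilinear forms of norm at most 3, each in at most $H$ kernels. In the norm $\sup_x\|\cdot\|$, each kernel is differentiable in $t$. Its derivative is bounded by $2\|v_j\|$ and is $\|v_j\|^2$-Lipschitz. The product rule and Assumption 3 give
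$$\frac d{dt}\mathbb E_{c_t}[g]=\mathbb E_{c_t}\Big[g\sum_{i\le h}\tilde\ell_i[v_j]\Big].$$
Integrating over $t$, summing over $j$ and using the definition of the score proves (3).

The product rule also shows that this derivative is Lipschitz in $t$, with constant $12H^2\|v_j\|^2\le48H\rho_j$. Replacing an integral in (3) by its average over the $n_j$ sampling points thus changes it by at most $48H\rho_j/n_j\le\tau/D^2$.

Next we bound the sampling errors. Let $U=D^3/\tau$. In a unit direction, Assumption 3 gives $\mathbb E[\tilde\ell^2\mid x,s']\le1+2\ell^2$. By Lemma 6,
$$\mathbb E\big[\tilde\ell^2\mathbf 1_{|\ell|\le U}\big]\le16\log U,\qquad \mathbb E\big[|\tilde\ell|\mathbf 1_{|\ell|>U}\big]\le2\,\mathbb E\big[|\ell|\mathbf 1_{|\ell|>U}\big]\le10/U .$$
Split each score in $Y=g\sum_{i\le h}\tilde\ell_i[v_j]$ in this way, obtaining $Y=Y_1+Y_2$. By Minkowski's inequality and (4),
$$\mathbb EY_1^2\le144H^2\|v_j\|^2\log U\le D\rho_j,\qquad \mathbb E|Y_2|\le30H/U\le\tau/D^2 .$$
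Lemma 7 bounds the sampling error of this term by $12\tau/D^2$. The same bound holds for the last term of (3), because $\|c-u_L\|\le r_L$.

For the first term, write $\bar\nu=\nu^k_{u_L}(G)$. By (5),
$$\mathbb E_{u_k}g^2\le9\nu^k_{u_k}(G)\le9D(\bar\nu+\rho_k).$$
Its blocks have size at least $D^5\rho_k/\tau^2$, including when $k>L$. Lemma 7 bounds its error by
$$12\tau D^{-2}\sqrt{1+\bar\nu/\rho_k}\le12D^{-2}(\tau+\lambda_k\bar\nu).$$

There are at most $L+2\le D$ terms, each with total error at most $13D^{-2}(\tau+\lambda_k\bar\nu)$. This gives (12). The failure probability over all terms and tests is at most $D^2|\mathcal Q|^2e^{-D\Lambda/8}\le\delta/2$. ∎

*Proof of Theorem 1.* With probability at least $1-\delta$, (7) holds at $u_0,\dots,u_L$ and (12) holds for all tests. We work on this event.

*Step 1: what the tests certify.* Choose $q^\circ\in\mathcal Q$ within $\eta$ of $T^c$. The signed measure $T_{\rm CE}(x)$ has total mass one, and Taylor's theorem gives $\|T_{\rm CE}(x)-q^\circ(x)\|\le\beta$. For a test $g=g_{q,q',k}$,
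$$\int g(x,\cdot)\,dT_{\rm CE}(x)=\mathbf 1_G(x)\Big(\int\psi(x,\cdot)\,d(T_{\rm CE}-q)(x)-\beta-\frac{\lambda_k}2\Big).$$

If $q=q^\circ$, this is at most $-\frac12\lambda_k\mathbf 1_G$. Then (12) gives $Z_k(g)\le\tau/4$. So $q^\circ$ passes every test, and the algorithm returns some $\hat q$ that does too.

If $q=\hat q$ and $q'=q^\circ$, the expression is at least $\frac12\lambda_k\mathbf 1_G$. Write $G_k=G_{\hat q,q^\circ,k}$. Since $\hat q$ passes this test, (12) gives $\lambda_k\nu^k_{u_L}(G_k)\le2\tau$. That is,
$$\nu^k_{u_L}(G_k)\le2\rho_k .$$

*Step 2: from probes to all policies.* Let $\pi$ be any policy and let $k<K$, so that $\tau<2\rho_k$. Applying (5), then (7), then (5) again,
$$
\begin{aligned}
\nu^\pi_{u_L}(G_k)&\le D\nu^\pi_{u_k}(G_k)+8\rho_k\\
&\le D^2\nu^k_{u_k}(G_k)+D\tau+8\rho_k\\
&\le D^2(2D\rho_k+8\rho_k)+D\tau+8\rho_k\le3D^3\rho_k .
\end{aligned}
$$
Put $e(x)=(\|\hat q(x)-q^\circ(x)\|-2\beta)_+$. Then $G_k=\{e>\lambda_k\}$ and $e\le2\le\lambda_K$, so
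$$e\le\lambda_0+\sum_{k<K}\lambda_{k+1}\mathbf 1_{G_k}.$$
Since $\lambda_0=16\tau$ and $\lambda_{k+1}\rho_k=4\tau$, (6) and (4) give
$$\mathbb E^\pi_{u_L}\sum_he(x_h)\le HA\,(16\tau+12KD^3\tau)\le D^5\tau .$$

*Step 3: from the leaf to the test context.* Let $F=\min\{1,\frac12\sum_he(x_h)\}$. Theorem 2 with $\rho=\rho_L$ gives
$$\mathbb E_c^\pi F\le\tfrac12D^6\tau+2\rho_L .$$
Also $\|T^c(x)-\hat q(x)\|\le3\eta+r_L^2+e(x)$ for every $x$.

Run $\pi$ under $T^c$ and under $\hat q$, coupling the transitions maximally until they first differ. Given agreement so far, they differ at step $h$ with probability at most $\frac12(3\eta+r_L^2+e(x_h))$. Along the true trajectory, the event $\sum_he(x_h)\ge2$ has probability at most $\mathbb E_c^\pi F$. The probability of a first disagreement at a step $h$ with $\sum_{i\le h}e(x_i)<2$ is at most $\frac12(3H\eta+\rho_L)+\mathbb E_c^\pi F$.

The norm of the difference of the two laws is at most twice the probability of disagreement. Hence
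$$\|P_c^\pi-P_{\hat q}^\pi\|\le3H\eta+\rho_L+4\,\mathbb E_c^\pi F\le3H\eta+9\rho_L+2D^6\tau\le\epsilon .$$
This is (1). Every value is therefore estimated within $\epsilon/2$, so an optimal policy for $\hat q$ is $\epsilon$-optimal in context $c$.

*Step 4: cost.* A node at level $j$ uses at most $2L+2$ batches, each of at most $4D^{20}\Lambda\rho_j/\epsilon^2$ episodes. It also uses at most $D^{15}\Lambda/\epsilon$ exploration episodes. Since $\rho_j>\epsilon/64$, the total is at most $D^{21}\Lambda\rho_j/\epsilon^2$. The node uses at most $1+n_j\le3D^{10}\rho_j/\epsilon$ contexts.

For $j\le L$ we have $\rho_j\mathrm{Cov}(r_j)\le W(\epsilon/64)$. Summing over levels gives at most $D^{22}\Lambda W(\epsilon/64)/\epsilon^2$ episodes and $D^{11}W(\epsilon/64)/\epsilon$ contexts. ∎

### A.5 Proof of Theorem 3

The hard CMDPs have an initial state $0$, absorbing states $+$ and $-$, and actions $a=\pm1$. The return is 1 if the episode ends in $+$, and 0 otherwise. For functions $b$ and $f$ of the context, define $\mathcal M(b,f)$ by
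$$T^c(\pm\mid0,a)=b(c)\pm af(c),\qquad T^c(0\mid0,a)=1-2b(c).$$
We require
$$0\le b\le\frac1{2H},\qquad |f|\le\frac b2,\qquad 4\,\mathrm{Lip}(\nabla b)+2\,\mathrm{Lip}(\nabla f)\le1. \tag{13}$$
Assumptions 1 and 2 then hold.

Let $\bar a_h$ be the mean action of a policy given that $s_h=0$. It does not depend on $f$, and
$$J=\sum_{h=1}^H(1-2b)^{h-1}(b+f\bar a_h).$$
The weights $(1-2b)^{h-1}$ sum to at least $H/2$. So the suboptimalities of any policy in $\mathcal M(b,f)$ and $\mathcal M(b,-f)$ sum to at least $H|f(c)|$.

Suppose $H|f(c)|>2\epsilon$ at some $c\in\mathcal C$, and let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the training history in these two CMDPs. A learner that $(\epsilon,1/4)$-generalizes must then satisfy
$$\sup_E|\mathbb P_+(E)-\mathbb P_-(E)|\ge1/2. \tag{14}$$

**Lemma 10.** *Suppose $(b,f_i)$ satisfies (13) and $H|f_i(c_i)|>2\epsilon$ for some $c_i\in\mathcal C$, for $i=1,\dots,m$. Suppose also that, at every permitted training context:*

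- *the side information is the same function of the observed transition in $\mathcal M(b,0)$ and in all $\mathcal M(b,\pm f_i)$;*
- *$\sum_i2Hf_i^2/b\le\kappa$, with $0/0=0$.*

*Then $N\ge m/(8\kappa)$.*

*Proof.* An episode leaves state $0$ with probability at most $2Hb$. Given that it does, the KL divergence from $\mathcal M(b,0)$ to $\mathcal M(b,\pm f_i)$ is $-\frac12\log(1-f_i^2/b^2)\le f_i^2/b^2$.

Let $\mathbb P_0$ be the law of the history under $\mathcal M(b,0)$. By the chain rule and averaging over $i$, some $i$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\kappa N/m$ for both signs. Pinsker's inequality bounds the left side of (14) by $\sqrt{2\kappa N/m}$. ∎

Let $\chi(z)=(1-\|z\|^2)_+^2$. On a Hilbert space, $\|\nabla\chi\|\le2$ and $\mathrm{Lip}(\nabla\chi)\le8$.

Given $r$ and any finite $m\le\mathrm{Cov}(r)$, greedily choose $c_1,\dots,c_m\in\mathcal C$ at mutual distances greater than $r$. The functions $\chi_i(c)=\chi(2(c-c_i)/r)$ are supported on disjoint closed balls $B_i$ of radius $r/2$. Their gradients, and the gradient of their sum, are $32/r^2$-Lipschitz. Below we take $m=\mathrm{Cov}(r)$, or let $m\to\infty$ if this is infinite.

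*Proof of (a).* Let $r\ge\sqrt{\epsilon'/H}$ and $\rho=\min(1,Hr^2)\ge\epsilon'$. Take
$$b=\frac{\rho}{256H}\sum_i\chi_i,\qquad f_i=\frac{3\epsilon}H\chi_i .$$
Then (13) holds and $Hf_i(c_i)=3\epsilon$. Wherever $b>0$, the ratio $f_i/b$ is locally constant. The score of a transition to $\pm$ is therefore $\nabla b/b$ in all the models. The other scores do not involve $f_i$. Lemma 10 applies with $\kappa=4608\epsilon^2/\rho$, so $N\gtrsim\rho\,\mathrm{Cov}(r)/\epsilon^2$. Take the supremum over $r$.

*Proof of (b).* Use the same models with $r=\sqrt{\epsilon'/H}$. The histories in $\mathcal M(b,0)$ and $\mathcal M(b,\pm f_i)$, germs included, can be coupled to agree until an episode with context in $B_i$ leaves state $0$. Under $\mathbb P_0$, the probabilities of these $m$ events sum to at most $N\epsilon'/128$. If the learner uses at most $n$ distinct contexts, they also sum to at most $n$. By (14), each has probability at least $1/2$. Hence $N\ge64m/\epsilon'$ and $n\ge m/2$.

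*Proof of (c).* Take $r=\sqrt{\epsilon'/H}$, $b=1/(2H)$ and $f_i=(3\epsilon/H)\chi_i$. Lemma 10 applies with $\kappa=36\epsilon^2$.

*Proof of (d).* Let $X$ be the $\sigma$-separated set. Put $r=10^4(\sigma+\epsilon/(H\sigma))$ and $b=1/(2H)$. We flatten a bump at each point of $X$:
$$F_i(c)=\frac{4\epsilon}H\chi\Big(\frac{4(c-c_i)}r\Big),\qquad f_i(c)=F_i(c)-\sum_{u\in X}\langle\nabla F_i(u),c-u\rangle\,\chi\Big(\frac{4(c-u)}\sigma\Big).$$
We have $\|\nabla F_i\|\le\omega:=32\epsilon/(Hr)$. The corrections have supports at mutual distance at least $\sigma/2$. Each is bounded by $\omega\sigma/4\le\epsilon/H$ and has a $48\omega/\sigma$-Lipschitz gradient.

Consequently $f_i$ is supported in $B_i$, $H|f_i|\le5\epsilon$, $Hf_i(c_i)\ge3\epsilon$, and
$$\mathrm{Lip}(\nabla f_i)\le\frac{512\epsilon}{Hr^2}+\frac{1536\epsilon}{Hr\sigma}\le\frac12 .$$
By construction $\nabla f_i=0$ on $X$, so every observed first derivative and score is zero. Lemma 10 applies with $\kappa=100\epsilon^2$. ∎

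### A.6 Proofs of the Corollaries

The following reduction uses geometric resampling (Neu and Bartók, 2013).

**Lemma 11.** *Suppose there are $S$ states and each transition reveals $\partial_cT^c(s'\mid x)$. An episode satisfying Assumption 3 can be simulated with at most $1+HS^2A$ episodes in expectation, all in the same context.*

*Proof.* Run one episode. For each transition $(x,s')$ in it, rerun the same policy on fresh episodes until $(x,s')$ occurs again. Let $Y$ count the visits to $x$ in these reruns. It is geometric with parameter $T^c(s'\mid x)$. Thus $\tilde\ell=Y\,\partial_cT^c(s'\mid x)$ has mean $\ell$, and $\tilde\ell[v]$ has variance at most $\ell[v]^2$.

A transition that appears in an episode with probability $\theta>0$ needs $1/\theta$ reruns in expectation. So each of the at most $HS^2A$ possible transitions contributes at most 1 to the expected cost. ∎

*Proof of Corollary 4.* For $r\le1$ we have $\mathrm{Cov}(r)\asymp_dr^{-d}$, which gives the formula for $W$. The upper bounds with scores or germs follow from Theorem 1. When $\partial_cT^c(s'\mid x)$ is observed, use Lemma 11 with $\delta=1/8$, and abort after eight times the bound on the expected number of episodes.

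The lower bounds follow from Theorem 3, except for the bound $\epsilon^{-2}$ when $\partial_cT^c(s'\mid x)$ is observed. That bound follows from Lemma 10 with $m=1$ and the constant functions $b=1/(2H)$ and $f_1=3\epsilon/H$.

It remains to prove the upper bound without derivatives. On a one-point context set, Algorithm 1 uses no scores. Run it at every point of a grid of spacing $\sigma\asymp\sqrt{\epsilon/(dH^2)}$, with $\delta=2^{-d-2}$. As in Lemma 9, the derivative of $c\mapsto P_c^\pi$ is $4H^2$-Lipschitz. Multilinear interpolation of the learned trajectory laws therefore has error at most $\epsilon+2H^2d\sigma^2=O(\epsilon)$, uniformly in $\pi$. Optimize the interpolated value and rescale $\epsilon$. ∎

*Proof of Corollary 5.* The ball has radius less than $r_L$, so every net can be taken to be $\{c_0\}$. Also $W(\epsilon/64)=1$. Theorem 1 gives the first claim.

For the second claim, translate $c_0$ to the origin and let $e_1,\dots,e_d$ be an orthonormal basis. Take $b=1/(2H)$ and
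$$f_i(c)=\frac{2500\epsilon}H\sin\Big(\frac{\sqrt{H/\epsilon}}{100}\langle e_i,c\rangle\Big).$$
Then (13) holds, and $Hf_i(c_i)>3\epsilon$ at $c_i=\frac18\sqrt{\epsilon/H}\,e_i$. On $\mathcal C$,
$$\sum_i\frac{2Hf_i^2}{b}\le4\Big(\frac{2500\epsilon}{800}\Big)^2\le40\epsilon^2 .$$
Lemma 10 gives $N\ge d/(320\epsilon^2)$.

Finally, a ball of radius $300\sqrt{\epsilon/H}$ has $\mathrm{Cov}(\sqrt{\epsilon'/H})\ge3$. By Theorem 3(b), at least two training contexts are needed. ∎
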